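# A Residue Criterion for Global Stability of the Canonical-Form Distributed Observer, and Counterexamples Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper determines when the distributed nonlinear observer of Xu et al. is globally exponentially stable for a class of superlinear leaders. The leader is in single-output observable canonical form, its output is bounded, and its output injection is $a(y)=vy^d+o(|y|^d)$ with an integer $d\ge2$. For any LQR gain matrix $F$, the error is globally exponentially stable on every leader-rooted digraph, for all large coupling gains $c$, if and only if $d$ is odd and $-C(sI+F)^{-1}v$ is a nonzero function with nonnegative residues.

If this function is nonzero and the condition fails, we construct one digraph on which, for every large $c$, some solution keeps an error of order $c^{1/(d-1)}$ forever. This matches the guaranteed radius of convergence. For the Van der Pol–Duffing leader with unit LQR weights, the largest cubic stiffness that the observer tolerates on all rooted digraphs is exactly $\frac13\sqrt{\sqrt2-1}$. We also give a two-output polynomial leader with bounded orbits for which every nonzero gain produces finite escape on every rooted digraph.

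**Index Terms—** Distributed nonlinear observer, observable canonical form, directed graph, global stability, lower bound.

## I. Introduction

A distributed observer lets every follower reconstruct the state of a leader that only some followers can see. For a nonlinear leader, one wants a coupling gain that works for all initial estimates.

Liu and Huang [2] built such an observer under a sign condition on the leader's nonlinearity. Xu et al. [1] replaced that condition by the existence of an observable canonical form (OCF), and coupled copies of the OCF through an LQR gain. They state exponential convergence at arbitrary speed, and present global convergence for the Van der Pol leader as an advantage of the method. When the nonlinearity is not globally Lipschitz, however, their estimate holds only on bounded sets of errors. We ask exactly how far the global conclusion extends.

Related work falls into two groups. The first gives sufficient conditions for global synchronization, through one-sided Lipschitz inequalities compatible with the coupling matrix [3], [4], semipassivity [5], or convexity [6]. Our sufficiency proof belongs to this group and uses the matching equation of circle-criterion observers [7]. Transfer functions with negative real poles and nonnegative residues are the relaxation systems of Willems [8].

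The second group studies instabilities caused by coupling. Unequal transport speeds can destabilize a homogeneous state [9], and so can directed edges [10]. The linear analogue of our criterion is Whitham's interlacing condition on wave speeds [11]. Rotating waves on directed rings of particular oscillators appear in [12], [13], and diffusion-induced blow-up is surveyed in [14]. To our knowledge, earlier work does not give a necessary and sufficient condition on the gain matrix for global stability at arbitrarily strong coupling.

Necessity presents three difficulties. 1) Strong coupling always makes zero error locally stable, so linearization cannot detect failure. 2) No finite collection of graphs detects every bad case. 3) The obstruction must survive arbitrary bounded motion of the leader.

The contributions are as follows.

- For single-output leaders of any order whose injection has a leading power, we characterize the LQR gains that give global exponential stability on all rooted digraphs at strong coupling.
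- For every other LQR gain with a nonzero residue, we construct a graph on which attracting all errors of size $r$ requires a gain of order $r^{d-1}$. This order is also sufficient.
- With two outputs, we show that the hypotheses of [1] do not guarantee any nonzero gain for which all observer solutions exist for all time.

Section II formulates the problem. Section III states the main theorem and Section IV proves it. Section V treats two outputs, Section VI gives examples, and Section VII concludes.

## II. Preliminaries and Problem Formulation

### A. Notation

The Euclidean and supremum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The mean of a periodic function is $\langle f\rangle$, the imaginary unit is $\mathrm i$, and $\underline\sigma(\cdot)$ is the least real part of an eigenvalue. The letters $K,\delta$ denote positive constants that may change from line to line.

### B. Graph theory

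As in [1], $a_{ij}=1$ if follower $i$ receives from follower $j$, and $b_i=1$ if it receives from the leader. Otherwise these weights are zero. Put $H=\mathcal L+\operatorname{diag}\{b_i\}$, where $\mathcal L$ is the Laplacian.

A graph is *rooted* if every follower is reachable from the leader. Then $H$ is a nonsingular M-matrix. Hence $\underline\sigma(H)>0$, and $DH+H^TD\succ0$ for some positive diagonal $D$ [15, Ch. 6].

### C. Problem formulation

The leader is
$$\dot\eta_0=A_0\eta_0+a(y_0),\qquad y_0=C\eta_0,\qquad \eta_0\in\mathbb R^n. \tag{1}$$
Except in Section V, $A_0$ has ones on its subdiagonal and zeros elsewhere, and $C=[0\ \cdots\ 0\ 1]$. The observer of [1], with the sign convention of its error equation, is
$$\dot{\hat\eta}_i=A_0\hat\eta_i+a(C\hat\eta_i)+cF\Big[\sum_ja_{ij}(\hat\eta_j-\hat\eta_i)+b_i(\eta_0-\hat\eta_i)\Big]. \tag{2}$$
Its gains are chosen from positive definite matrices $P_1,Q,R$ by
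$$F=P_1R^{-1},\qquad A_0P_1+P_1A_0^T+Q=P_1R^{-1}P_1,\qquad c\ge\frac1{2\underline\sigma(H)}. \tag{3}$$

Call $F$ *admissible* if it is diagonalizable with positive eigenvalues. Every gain in (3) is admissible, being similar to $R^{-1/2}P_1R^{-1/2}$. Conversely, let $F=T\Lambda T^{-1}$ be admissible. Taking $P_1=TT^T$ and $R^{-1}=\theta T^{-T}\Lambda T^{-1}$ shows that $\theta F$ is an LQR gain for large $\theta$.

**Assumption 1.** The leader follows a solution with $|y_0(t)|\le\rho$ for all $t\ge0$.

**Assumption 2.** The function $a$ is $C^1$, and $a(y)=vy^d+o(|y|^d)$ as $|y|\to\infty$, where $v\ne0$ and $d\ge2$ is an integer.

Every nonaffine polynomial satisfies Assumption 2. The errors $e_i=\hat\eta_i-\eta_0$ obey
$$\dot e_i=-cF\sum_jH_{ij}e_j+v(Ce_i)^d+g(t,e_i), \tag{4}$$
where $g(t,x)=A_0x+a(y_0+Cx)-a(y_0)-v(Cx)^d$. Treating large and bounded $|Cx|$ separately gives, for every $\varepsilon>0$,
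$$\|g(t,x)\|\le\varepsilon|Cx|^d+K_\varepsilon\|x\|. \tag{5}$$
The constant depends on the leader's solution only through $\rho$.

The observer is *globally convergent* if every error solution exists for $t\ge0$ and tends to zero. It is *globally exponentially stable* (GES) if there are $M,\gamma>0$ such that all solutions satisfy $\|e(t)\|\le Me^{-\gamma t}\|e(0)\|$.

## III. Motivation and Improvement

### A. Existing results and motivation

The proof of [1, Theorem 1] bounds $a'$ using the boundedness of $y_0$. The mean value theorem needs this bound on the whole interval between $y_0$ and $C\hat\eta_i$. The resulting gain therefore depends on the initial errors, and this dependence cannot always be removed.

**Example 1.** Let $n=2$, $Q=R=I$ and $\vartheta=\sqrt{\sqrt2-1}$. Substitution in (3) verifies that
$$F=\vartheta\begin{bmatrix}\sqrt2&\vartheta\\ \vartheta&2\end{bmatrix}. \tag{6}$$
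Take the Duffing leader $a(y)=(-y^3,0)^T$ at the origin, with one follower. The estimated output satisfies
$$\ddot y+c(\operatorname{tr}F)\dot y+(c^2+c\vartheta^2)y=(c\vartheta^2-1)y^3 .$$
This equation has nonzero constant solutions for every $c>\vartheta^{-2}$.

Here one follower reveals the failure. In general a large network is needed.

### B. Residue condition

Write an admissible gain as $F=\sum_l\mu_l\Pi_l$, with distinct eigenvalues $\mu_l>0$ and spectral projections $\Pi_l$. Then
$$G(s):=-C(sI+F)^{-1}v=\sum_l\frac{r_l}{s+\mu_l},\qquad r_l=-C\Pi_lv .$$

**Definition 1.** The *residue condition* holds if $d$ is odd, $G\not\equiv0$, and every $r_l\ge0$.

Note that $\sum_lr_l=-Cv$. Also, $G\not\equiv0$ whenever $(C,F)$ is observable, which is the generic case.

### C. Main result

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $F$ be admissible.*

*(a) If the residue condition holds, then for every rooted graph there are $M,\gamma,c_0>0$ such that, for $c\ge c_0$, all solutions satisfy*
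$$\|e(t)\|\le Me^{-\gamma ct}\|e(0)\|.$$

*(b) If the residue condition fails and $G\not\equiv0$, there is a rooted graph, depending only on $d,v,F$, with the following property. There are $\delta,K,c_0>0$ such that, for every $c\ge c_0$, some solution satisfies*
$$\delta c^{1/(d-1)}\le\max_i|Ce_i(t)|\le\|e(t)\|\le Kc^{1/(d-1)}\qquad\text{for all }t\ge0. \tag{7}$$

*(c) If $Cv=0$, and in particular if $G\equiv0$, then on every graph and for every $c$ the ratio $\|e(t)\|/\|e(0)\|$ is unbounded over solutions and times. This part holds for every real matrix $F$.*

*The constants in (a) and (b) depend on the leader's solution only through $\rho$.*

**Corollary 1.** *Under the same hypotheses:*

1. *The observer is GES on every rooted graph for all large $c$ if and only if the residue condition holds. Some admissible gain has this property if and only if $d$ is odd and $Cv<0$.*
2. *On every rooted graph there is $\delta>0$ such that, for large $c$, every error that enters the ball of radius $\delta c^{1/(d-1)}$ tends to zero. On the graph in (b), this radius is optimal up to a constant factor.*
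3. *In case (b), there is a rooted graph on which no $c$ allowed by (3) gives global convergence.*

## IV. Proof of Theorem 1

The idea behind (b) is that a long directed ring transports the eigenspaces of $F$ at different speeds. In a frame moving with one eigenspace, the others average out. A residue of the wrong sign then leaves a heat equation with a superlinear source, which has a pulse solution. We show that this pulse persists on a finite ring and under the leader's motion.

### A. Preparation

**Lemma 1.** *Suppose all $r_l\ge0$ and $G\not\equiv0$. For a rooted graph, with $D$ as in Section II-B, there is $P\succ0$ such that*
$$Pv=-C^T,\qquad DH\otimes PF+H^TD\otimes F^TP\succ0. \tag{8}$$

*Proof.* Put $v_l=\Pi_lv$. The space $X_1=\operatorname{span}\{v_l:r_l=0\}$ is $F$-invariant and lies in $\ker C$. For $r_l>0$ put $u_l=v_l$, and then add $\sum_{r_j=0}v_j$ to one of these vectors. Thus
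$$v=\sum u_l,\qquad Cu_l=-r_l,\qquad Fu_l\in\mu_lu_l+X_1 .$$
Let $X_2=\operatorname{span}\{u_l\}$. Since $Cv\ne0$, the space $X_1\oplus X_2$ has a complement $X_3\subset\ker C$.

In this decomposition $F$ is block upper triangular. Its diagonal blocks are diagonalizable with positive eigenvalues. Use the basis $u_l$ in $X_2$, and bases in $X_1,X_3$ that make the other two blocks diagonal. Then
$$P=\operatorname{diag}\{\varepsilon^2I,\ \operatorname{diag}\{r_l\}_{r_l>0},\ \varepsilon^{-2}I\}$$
satisfies $Pv=-C^T$. As $\varepsilon\to0$, the matrix $P^{1/2}FP^{-1/2}$ tends to a positive diagonal matrix $\Lambda$. After congruence by $I\otimes P^{-1/2}$, the matrix in (8) tends to $(DH+H^TD)\otimes\Lambda\succ0$. Both properties in (8) are preserved on returning to the original basis. ∎

**Lemma 2.** *Let $\kappa\in\mathbb R$ and $\bar\kappa\ge|\kappa|$. For all large $L$ there is a smooth, even, nonconstant $L$-periodic function $U$ with*
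$$U-U''=U^d+\kappa\langle U^d\rangle,\qquad d\bar\kappa\langle|U|^{d-1}\rangle<1. \tag{9}$$
*Moreover, for all $\Omega\in\mathbb R$ and complex $|\kappa'|\le\bar\kappa$, the problem*
$$(1+\mathrm i\Omega)\psi-\psi''-dU^{d-1}\psi-\kappa'\langle dU^{d-1}\psi\rangle+\theta U'=0,\qquad\langle\psi U'\rangle=0 \tag{10}$$
*has no nonzero solution $(\psi,\theta)$ with $\psi$ $L$-periodic and $\theta\in\mathbb C$.*

*Proof.* The classical pulse
$$S(s)=\Big[\tfrac{d+1}2\operatorname{sech}^2\big(\tfrac{d-1}2s\big)\Big]^{1/(d-1)}$$
solves $S-S''=S^d$. Equivalently, $S=\mathcal KS^d$, where $\mathcal Kf=\frac12e^{-|\cdot|}*f$. Every bounded solution of
$$\psi''=(1-dS^{d-1})\psi \tag{11}$$
has a Wronskian with $S'$ that is constant and vanishes at infinity. It is therefore a multiple of $S'$, and hence odd.

*Existence.* Work with bounded measurable even functions on $\mathbb R$, and let $I_L=[-L/2,L/2]$. Write $f^L$ for the periodic extension of $f|_{I_L}$, and set
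$$\mathcal K_Lf=\mathbf 1_{I_L}\big(\mathcal Kf^L+\kappa\langle f^L\rangle\big).$$
These operators are uniformly bounded. On functions supported in a fixed interval, $\mathcal K_L-\mathcal K$ has norm $O(e^{-L/2}+1/L)$. Since $S$ decays, the operator $f\mapsto(\mathcal K_L-\mathcal K)(S^{d-1}f)$ tends to zero in norm.

Thus $\Psi_L(U)=U-\mathcal K_LU^d$ satisfies $\Psi_L(S)\to0$, and $\Psi_L'(S)$ converges in norm to $I-d\mathcal K(S^{d-1}\,\cdot\,)$. This limit is the identity plus a compact operator, and it is injective by (11). It is therefore invertible. The derivatives $\Psi_L'$ are uniformly Lipschitz near $S$, so the contraction principle gives zeros of $\Psi_L$ converging uniformly to $S$. Their periodic extensions satisfy (9) for large $L$.

*Odd part of (10).* Put $\mathcal J=1-\partial^2-dU^{d-1}$, so that $\mathcal JU'=0$. The odd part $\psi_o$ satisfies $(\mathrm i\Omega+\mathcal J)\psi_o+\theta U'=0$. Pairing with $U'$ gives $\theta=0$. Pairing with $\bar\psi_o$ then gives $\Omega\psi_o=0$, so $\mathcal J\psi_o=0$. Odd solutions of this second-order equation are multiples of $U'$. The constraint in (10) gives $\psi_o=0$.

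*Even part of (10).* Suppose even solutions with $\|\psi\|_\infty=1$ exist along a sequence $L\to\infty$. Let $\sigma=\sqrt{1+\mathrm i\Omega}$, so that $\operatorname{Re}\sigma\ge1$. Convolution with $e^{-\sigma|s|}/(2\sigma)$ gives, uniformly on $I_L$,
$$|\psi|\le|\sigma|^{-1}\big(d\,\mathcal KS^{d-1}+o(1)\big).$$
Hence $\Omega$ stays bounded, and $|\psi|$ attains its maximum in a fixed bounded interval. A subsequence converges locally to a nonzero, even, exponentially decaying solution of
$$-\psi''+(1-dS^{d-1})\psi=-\mathrm i\Omega_\infty\psi .$$
Pairing with $\bar\psi$ gives $\Omega_\infty=0$. This contradicts the fact that bounded solutions of (11) are odd. ∎

Now fix $L$. For small $h>0$ and $|\nu|\le1$, put
$$k=2/h^2,\qquad\omega=\mu_1(2/h+\nu),$$
$$\mathcal D_lf=\omega f'+\mu_l\big[f+k(f-f(\cdot+h))\big],\qquad T_l(\Omega)=(\mathrm i\Omega+\mathcal D_l)^{-1}.$$

**Lemma 3.** *On $L$-periodic functions, with either the $C^0$ or the $C^1$ norm, the operators $T_l(\Omega)$ are compact and norm-continuous in $\nu$. They have the following properties.*

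1. *As $h\to0$, in operator norm and uniformly in $\nu$ and bounded $\Omega$,*
$$T_1(\Omega)\to[\mathrm i\Omega+\mu_1(1+\nu\partial-\partial^2)]^{-1},\qquad T_l(\Omega)\to\frac{\langle\,\cdot\,\rangle}{\mathrm i\Omega+\mu_l}\quad(l\ne1).$$
2. *If $h\to0$ and $|\Omega|\to\infty$ with $|\Omega|\le\pi\omega/h$, then $\|T_1(\Omega)\|\to0$.*
3. *Pointwise, $|T_l(\Omega)f|\le T_l(0)|f|$, and $T_l(0)$ preserves nonnegativity.*

*Proof.* At frequency $\xi\in(2\pi/L)\mathbb Z$, the symbol of $\mathcal D_l$ is
$$\Delta_l=\mu_l+k\chi_l(x),\qquad\chi_l(x)=\mu_l(1-e^{\mathrm ix})+\mathrm i\mu'x,$$
where $x=h\xi$ and $\mu'=\mu_1(1+\nu h/2)$.

We always have $\operatorname{Re}\chi_l\ge0$, and $\operatorname{Re}\chi_l\ge\delta x^2$ for $|x|\le3\pi/2$. For $|x|\ge3\pi/2$, the function $\chi_l$ has no zero and is asymptotic to $\mathrm i\mu'x$. Hence $|\chi_l|\ge\delta|x|$ there, uniformly for $\mu'$ near $\mu_1$. For bounded $\Omega$ it follows that
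$$|\mathrm i\Omega+\Delta_l|\ge\delta(1+|\xi|). \tag{12}$$
For $l=1$, this also holds throughout $|\Omega|\le\pi\omega/h=\pi k\mu'$. The real part gives it for $|x|\le3\pi/2$. For larger $|x|$ and small $h$,
$$|\Omega+\operatorname{Im}\Delta_1|\ge k\big[\mu'(|x|-\pi)-\mu_1\big]\ge\delta k|x| .$$

For fixed $\xi$, Taylor expansion gives $\Delta_1\to\mu_1(1+\mathrm i\nu\xi+\xi^2)$. For $l\ne1$ it gives $|\Delta_l|\to\infty$, except that $\Delta_l=\mu_l$ at $\xi=0$.

By Cauchy–Schwarz and Parseval, the norm of a Fourier multiplier on $C^0$ or $C^1$ is at most the $\ell^2$ norm of its symbol. Dominated convergence with (12) now proves 1), 2) and continuity in $\nu$. Truncating the symbol proves compactness.

Finally, 3) follows from
$$T_l(\Omega)f=\int_0^\infty e^{-\mathrm i\Omega\tau-\mu_l(1+k)\tau}\sum_{j\ge0}\frac{(\mu_lk\tau)^j}{j!}\,f(\cdot+jh-\omega\tau)\,d\tau .\qquad∎$$

A nonconstant periodic orbit is *hyperbolic* if $1$ is an algebraically simple Floquet multiplier and no other multiplier has modulus one. We need the following form of a standard persistence result.

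**Lemma 4.** *Let $\mathcal N$ be a neighborhood of a hyperbolic periodic orbit of a smooth system $x'=f(x)$. Let $\tilde f(\tau,x)$ be continuous, locally Lipschitz in $x$, and uniformly small enough on $[0,\infty)\times\mathcal N$. Then $x'=f(x)+\tilde f(\tau,x)$ has a solution that stays in $\mathcal N$ for all $\tau\ge0$.*

*Proof.* On a transversal section the return map is $E\xi+o(\|\xi\|)$, where $E$ has no eigenvalue of modulus one. Let $\Pi_s,\Pi_u$ be its stable and unstable projections. The formula
$$(\Gamma w)_j=\sum_{0\le p<j}E^{j-1-p}\Pi_sw_p-\sum_{p\ge j}E^{j-1-p}\Pi_uw_p$$
defines a bounded operator on bounded sequences, and $\xi=\Gamma w$ solves $\xi_{j+1}=E\xi_j+w_j$.

Take $\delta$ small, and then $\tilde f$ small. A solution starting on the section at $(\tau,\xi)$, with $\|\xi\|\le\delta$, stays in $\mathcal N$ for one revolution. It returns at a time $\tau^+(\tau,\xi)$ to a point $E\xi+w(\tau,\xi)$. Both functions are continuous, and $\|w\|\le\delta/\|\Gamma\|$.

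Given a sequence $(\xi_j)$ in the closed $\delta$-ball, put $\tau_0=0$ and $\tau_{j+1}=\tau^+(\tau_j,\xi_j)$. The map $(\xi_j)\mapsto\Gamma\big(w(\tau_j,\xi_j)\big)_j$ is a self-map of a product of balls, continuous in the product topology. The Schauder–Tychonoff theorem gives a fixed point, which is the sequence of returns of the required solution. ∎

### B. Main body of the proof

**Proof of (a).** Take $P$ from Lemma 1, and put
$$W_1=\big(e^T(D\otimes P)e\big)^{1/2},\qquad W_2=\sum_i|Ce_i| .$$
Since $d$ is odd, $e_i^TPv(Ce_i)^d=-|Ce_i|^{d+1}\le0$. Also $\bar r:=-Cv>0$. Along a nonzero solution we have, almost everywhere,
$$\dot W_1\le-\gamma_1cW_1+K_1\sum_i\|g(t,e_i)\|,$$
$$\dot W_2\le K_2cW_1-\bar r\sum_i|Ce_i|^d+\sum_i\|g(t,e_i)\|,$$
with positive constants independent of $c$.

Set $W=W_1+\theta W_2$ with $\theta=\gamma_1/(2K_2)$. Applying (5) with $\varepsilon=\theta\bar r/(K_1+\theta)$ gives
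$$\dot W\le-(\gamma_1c/2-K_3)W_1 .$$
The norms $W$, $W_1$ and $\|e\|$ are equivalent, with constants independent of $c$. This proves (a).

**Proof of (b).** Either $d$ is odd and some residue is negative, or $d$ is even and some residue is nonzero. Label that residue $r_1$. In both cases there is a real $\alpha\ne0$ with $\alpha^{d-1}=-\mu_1/r_1$. Put
$$\beta_l=\frac{\mu_1r_l}{r_1},\qquad\kappa=\sum_{l\ne1}\frac{\beta_l}{\mu_l},\qquad\bar\kappa=\sum_{l\ne1}\frac{|\beta_l|}{\min(\mu_1,\mu_l)} .$$
Fix an integer $L$ and a profile $U$ from Lemma 2.

*Step 1: the graph.* Let $1/h$ be a large integer. Arrange $m=L/h$ groups in a cycle, each containing $k=2/h^2$ followers. Every follower receives from the leader and from all members of the preceding group. This graph is rooted and has unit weights.

Errors that agree within each group continue to agree. For the common error $e_j$ of group $j$, put $z_j(\tau)=c^{-1/(d-1)}e_j(\tau/c)$. Equation (4) becomes
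$$z_j'=F\big[k(z_{j-1}-z_j)-z_j\big]+v(Cz_j)^d,\qquad j\in\mathbb Z/m\mathbb Z, \tag{13}$$
plus a perturbation. By (5), for every $\varepsilon>0$ the norm of this perturbation is at most
$$\varepsilon|Cz_j|^d+K_\varepsilon\|z_j\|/c. \tag{14}$$

*Step 2: a rotating pulse.* We seek a solution $z_j(\tau)=Z(\omega\tau-jh)$ of (13) with $Z$ $L$-periodic. It suffices to solve
$$u=\sum_l\beta_lT_l(0)u^d \tag{15}$$
and put $Z=\alpha^d\sum_l\Pi_lv\,T_l(0)u^d$. Indeed, this gives $CZ=\alpha u$ and $\mathcal D_l\Pi_lZ=\Pi_lv(CZ)^d$, which is (13).

On periodic $C^1$ functions $u$ and real $|\nu|\le1$, define
$$\mathcal F_h(u,\nu)=\Big(u-\sum_l\beta_lT_l(0)u^d,\ \langle uU'\rangle\Big).$$
By Lemma 3, these maps converge uniformly on bounded sets to
$$\mathcal F_0(u,\nu)=\big(u-(1+\nu\partial-\partial^2)^{-1}u^d-\kappa\langle u^d\rangle,\ \langle uU'\rangle\big).$$
We have $\mathcal F_0(U,0)=0$. The derivative there is the identity plus a compact operator. Its kernel is described by (10) with $\Omega=0$ and $\kappa'=\kappa$, so it is invertible. Thus $\mathcal F_0$ is a local diffeomorphism.

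For small $h$, the map $\mathcal F_0^{-1}\circ(\mathcal F_0-\mathcal F_h)$ is continuous and compact, and sends a small closed ball about $(U,0)$ into itself. Schauder's theorem gives solutions $(u_h,\nu_h)$ of (15), with $u_h\to U$ in $C^1$ and $\nu_h\to0$.

The resulting periodic orbit of (13) is nonconstant. Since the groups sample $u_h$ at spacing $h$, for small $h$ it satisfies
$$\max_j|Cz_j(\tau)|\ge\tfrac12|\alpha|\,\|U\|_\infty\qquad\text{for all }\tau. \tag{16}$$

*Step 3: the orbit is hyperbolic for small $h$.* The operator $(\mathcal S\zeta)_j(\tau)=\zeta_{j+1}(\tau+h/\omega)$ acts on solutions of the variational equation. It fixes $z'$, and $\mathcal S^m$ is the monodromy operator. It suffices to show that $1$ is algebraically simple for $\mathcal S$ and is its only eigenvalue of modulus one.

Define
$$\mathcal A\Phi=\omega\Phi'+F\big[\Phi+k(\Phi-\Phi(\cdot+h))\big]-d\,v(CZ)^{d-1}C\Phi,$$
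so that $\mathcal AZ'=0$. There are two ways for hyperbolicity to fail.

- There is an eigenvalue $e^{\mathrm i\Omega h/\omega}$ with $0<|\Omega|\le\pi\omega/h$. Its eigenvector has the form $e^{\mathrm i\Omega\tau}\Phi(\omega\tau-jh)$. In this case set $\theta=0$.
- There is a solution $\zeta$, independent of $z'$, with $\mathcal S\zeta-\zeta\in\mathbb Cz'$. It has the form $(\Phi+\theta\tau Z')(\omega\tau-jh)$. In this case set $\Omega=0$.

In both cases $\Phi$ is $L$-periodic, $\Phi\notin\mathbb CZ'$, and
$$(\mathrm i\Omega+\mathcal A)\Phi+\theta Z'=0 .$$
Apply $\Pi_l$, invert $\mathrm i\Omega+\mathcal D_l$, and sum. With $\psi=C\Phi/\alpha$ we obtain
$$\psi=\sum_l\beta_lT_l(\Omega)\Big[du_h^{d-1}\psi-\theta\,T_l(0)(u_h^d)'\Big]. \tag{17}$$
Here $(\psi,\theta)\ne0$, since otherwise the same inversion gives $\Phi=0$.

Suppose hyperbolicity fails along a sequence $h\to0$. After passing to a subsequence, either $|\Omega|\to\infty$ or $\Omega$ converges.

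If $|\Omega|\to\infty$, then $\theta=0$, and we normalize $\|\psi\|_\infty=1$. Lemma 3 and (9) give
$$1\le o(1)+\sum_{l\ne1}|\beta_l|\,\big\|T_l(0)\big(d|u_h|^{d-1}\big)\big\|_\infty\le o(1)+d\bar\kappa\langle|U|^{d-1}\rangle,$$
which is impossible.

Suppose $\Omega$ converges. Since $\langle CZ'\,U'\rangle\to\alpha\langle U'^2\rangle\ne0$, we can subtract a multiple of $Z'$ from $\Phi$ to arrange $\langle\psi U'\rangle=0$. Equation (17) still holds, with a modified $\theta$, and $(\psi,\theta)$ is still nonzero. Normalize $\|\psi\|_\infty+|\theta|=1$.

The operators in (17) converge in norm to compact operators, so a subsequence of $(\psi,\theta)$ has a nonzero limit. Moreover,
$$T_1(0)(u_h^d)'\to U'/\mu_1,\qquad T_l(0)(u_h^d)'\to0\quad(l\ne1).$$
The limit therefore solves (10), with $\Omega/\mu_1$ and $\theta/\mu_1$ in place of $\Omega$ and $\theta$, and with
$$\kappa'=\sum_{l\ne1}\frac{\beta_l(\mu_1+\mathrm i\Omega)}{\mu_1(\mu_l+\mathrm i\Omega)},\qquad|\kappa'|\le\bar\kappa .$$
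This contradicts Lemma 2.

*Step 4: the moving leader.* Fix $h$ so that Steps 2 and 3 apply. The graph is now fixed and depends only on $d,v,F$. Choose a bounded neighborhood of the orbit on which (16) holds with $\frac14$ in place of $\frac12$. By choosing $\varepsilon$ and then $c_0$, we make (14) as small as needed there for all $c\ge c_0$. Lemma 4 gives a solution that stays in this neighborhood. Undoing the scaling gives (7).

**Proof of (c).** Start from $e_1(0)=rC^T$, with all other errors zero, and put $z(\tau)=e(r^{1-d}\tau)/r$. By (5), as $r\to\infty$ the equation for $z$ converges, uniformly on bounded sets, to $z_i'=v(Cz_i)^d$. Since $Cv=0$, the limiting solution has $z_1(\tau)=C^T+\tau v$. Continuous dependence on each interval $[0,\tau]$ shows that $\|e(t)\|/\|e(0)\|$ takes arbitrarily large values. ∎

**Proof of Corollary 1.** Cases (a)–(c) cover all admissible gains, which gives the first equivalence. The residue condition implies that $d$ is odd and $Cv<0$. Conversely, $F=I$ has the single residue $-Cv$.

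On any rooted graph, the scaling of Step 1 gives
$$z'=-(H\otimes F)z+O\big(\|z\|^d+\|z\|/c\big).$$
The matrix $-H\otimes F$ is Hurwitz. A quadratic Lyapunov function therefore gives a ball of attraction for $z$ that is independent of large $c$. Together with (7), this proves 2).

For 3), add a separate undirected path of $N'\ge2c_0$ followers, exactly one of which receives from the leader. Start these followers with zero error. The Rayleigh quotient of the all-ones vector on this block gives $\underline\sigma(H)\le1/N'$. Thus (3) forces $c\ge c_0$, and (7) applies. ∎

## V. Distributed Observer for a Leader with Two Outputs

The paper [1] also allows several outputs. Every planar system $\dot w=p(w)$, $y_0=w$, is in OCF with $A_0=0$, $C=I_2$ and $a=p$. In this class the choice of gain may be unable to prevent even finite escape. The construction is in the spirit of diffusion-induced blow-up [14], but one vector field defeats all gain matrices and all rooted graphs.

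For $x\in\mathbb R^2$, define
$$q=x_1^2+x_2^2,\qquad s=q\,(x_2-x_1^2)(x_1-x_2^2),\qquad V=q+s^2,$$
$$J=\partial_1s\,\partial_2q-\partial_2s\,\partial_1q,\qquad p=s(1-s^2)J\begin{bmatrix}\partial_2V\\-\partial_1V\end{bmatrix}. \tag{18}$$

**Theorem 2.** *All solutions of the polynomial leader (18) are bounded. For every leader solution, every rooted graph, every $c>0$ and every real matrix $F\ne0$, observer (2) has finite escape from a nonempty open set of initial estimates.*

*Proof.* Direct calculation gives $p\cdot\nabla V=0$ and $p\cdot\nabla s=s(1-s^2)J^2$. Since $V\ge\|x\|^2$, the leader's solutions are bounded.

The first follower's estimate satisfies
$$\dot x=p(x)-Ex+u(t),\qquad E=cH_{11}F\ne0,$$
where $u$ collects the states it receives. Start all other followers in the open unit ball. As long as they remain in the ball of radius $2$, the input $u$ has a fixed bound.

Since $E\ne0$, at least one of the pairs $(E_{12},\,2E_{11}-E_{22})$ and $(E_{21},\,2E_{22}-E_{11})$ is nonzero. The construction is symmetric under $x_1\leftrightarrow x_2$, so assume it is the first.

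For $\epsilon=\pm1$ and large $V_0$, consider the nonempty open set
$$\Sigma=\{x_1>0,\ |x_2-x_1^2|<1,\ \tfrac12<\epsilon s<2,\ V>V_0\}.$$
Write $\xi=x_1$ and $\phi=q(x_1-x_2^2)$. On the closure of $\Sigma$, as $\xi\to\infty$,
$$V\sim\xi^4,\qquad\phi\sim-\xi^8,\qquad x_2-\xi^2=O(\xi^{-8}),$$
$$\nabla s=\phi\,(-2\xi,1)^T+O(\xi^{-2}),\qquad J\sim4\xi^{11}.$$
Consequently,
$$Y:=\nabla s\cdot(-Ex+u)=\phi\,\big[2E_{12}\xi^3+(2E_{11}-E_{22})\xi^2+O(\xi)\big].$$
For large $V_0$, the sign of $Y$ is constant and independent of $\epsilon$, and $\delta\xi^{10}\le|Y|\le K\xi^{11}$. Choose $\epsilon$ to be that sign. Then
$$\dot s=s(1-s^2)J^2+Y,\qquad\dot V=2sY+O(\xi^4)\ge\delta V^{5/2}.$$

Because $J^2\sim16\xi^{22}$, the field points into $\Sigma$ at $\epsilon s=\frac12$ and $\epsilon s=2$. The other boundaries cannot be reached, since $V$ increases and $x_2-\xi^2=O(\xi^{-8})$. Thus, while the bound on $u$ holds, a solution starting in $\Sigma$ stays there. This lasts for a time at most $O(V_0^{-3/2})$, during which
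$$\int\|x\|\,dt\le\frac1\delta\int_{V_0}^\infty V^{-2}\,dV=\frac1{\delta V_0}.$$

Every other follower therefore moves by $O(1/V_0)$. For large $V_0$, none reaches the boundary of the ball of radius $2$. The bound on $u$ persists, so $x$ escapes in finite time. ∎

## VI. Examples

### A. Van der Pol system

The leader simulated in [1] has $a(y)=(-y,\ y-y^3/3)^T$, so
$$3G(s)=\frac{s+F_{11}}{\det(sI+F)} .$$
The residues are nonnegative exactly when $F_{11}$ lies between the eigenvalues of $F$. This is equivalent to $F_{12}F_{21}\ge0$.

The global claim in [1] is therefore true for every symmetric LQR gain. It fails, on a suitable graph, for some other LQR gains, such as large multiples of $\begin{bmatrix}1&-1\\1&4\end{bmatrix}$.

### B. Van der Pol–Duffing system

Consider
$$\ddot y+(y^2-1)\dot y+y+\lambda y^3=0,\qquad\lambda\ge0,$$
for which $v=-(\lambda,\frac13)^T$. The gain (6) has eigenvectors $(\vartheta,1)^T$ and $(1,-\vartheta)^T$, with residues
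$$\frac{\lambda\vartheta+1/3}{\sqrt2}\qquad\text{and}\qquad\frac{\vartheta(\vartheta/3-\lambda)}{\sqrt2}.$$
With this gain, the observer is globally convergent on every rooted graph for all large $c$ if and only if
$$\lambda\le\tfrac13\sqrt{\sqrt2-1}\approx0.2145 .$$
This holds for every bounded leader solution, including the limit cycle.

**Remark 1.** The graphs that witness failure must grow as $\lambda$ decreases to the threshold. On a fixed graph, the inequality in (8) is strict at the threshold. After a small change of $v$, a small symmetric change of $P$ restores $Pv=-C^T$, and the proof of (a) still applies. There are only finitely many graphs of a given size, so networks of bounded size cannot locate the threshold.

### C. Duffing system

For $a(y)=(-y^3,0)^T$ we have $Cv=0$, so no gain gives GES. Nevertheless, $F=I$ gives global convergence for large $c$.

To see this, note that the leader conserves the convex energy $\mathcal E(x)=x_1^2/2+x_2^4/4$. By convexity, the differences $f_i=\mathcal E(\hat\eta_i)-\mathcal E(\eta_0)$ satisfy $\dot f\le-cHf$ componentwise. Comparison gives $\limsup f_i\le0$. The errors therefore enter a ball independent of $c$, and Corollary 1 applies.

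Thus the hypothesis $G\not\equiv0$ cannot be removed from Theorem 1(b).

## VII. Conclusion

For single-output OCF leaders with bounded output and a leading power in the injection, the residue condition decides whether an LQR gain makes the observer of [1] GES on all rooted digraphs at strong coupling. If the condition fails and $G\not\equiv0$, the radius of convergence on a suitable graph has exact order $c^{1/(d-1)}$. With two outputs, every nonzero gain can cause finite escape.

These bounds concern observer (2) as written, and do not apply to designs that truncate $a$ using a known output bound. We do not claim that the solutions in Theorem 1(b) attract an open set. When $G\equiv0$, we rule out GES but do not classify global convergence with unbounded overshoot.
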